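\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Par}[1]{\left(#1\right)}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\inte}{int}
\numberwithin{equation}{section}

\begin{document}

\title{Tverberg Partitions of Gaussian and\\ Rotation Invariant Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
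\maketitle

\begin{abstract}
White found an expression for the probability that a given partition of $N$ Gaussian points in $\Rd$ into two parts is a Radon partition. We give an exact integral formula for the probability that a given partition into any number $r$ of parts is a Tverberg partition. It holds in every dimension and for all part sizes, whenever the points are independent and the points of each part share a rotation invariant density. For standard Gaussian points, fixed $r\geq2$, $N=(r-1)(d+1)+1$ and $d\to\infty$, we evaluate the formula asymptotically for nearly balanced partitions. In this setting we deduce that the expected number of unordered Tverberg partitions is asymptotic to
$$\frac{2}{r!}\Par{\frac{4r+2\pi-8}{r^2+2r+2\pi-8}}^{(r-1)/2}\Par{\frac r2}^N.$$
\end{abstract}

\section{Introduction}

One of the simplest questions about several random polytopes is whether they have a point in common. A partition of a finite set in $\Rd$ into $r$ parts is a \emph{Tverberg partition} if the convex hulls of the parts share a point, and for $r=2$ it is a \emph{Radon partition}. By Tverberg's theorem \cite{Tv}, every set of $(r-1)(d+1)+1$ points has such a partition. We fix the partition in advance, choose the points at random, and ask how likely the hulls are to meet.

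For two parts and Gaussian points, White \cite[Proposition 3.6]{Wh} showed that this probability is a polynomial in angles of regular simplicial cones, produced by a recursion on the size of one part. Kuchelmeister \cite{Ku} had computed closely related intrinsic volumes in his work on linear separability. More is known when there are exactly $d+2$ points: see Frick, Newman and Pegden \cite{FNP} and Chan, Kalai, Narayanan, Ter-Saakov and White \cite{CKN} for Gaussian points, Kabluchko and Panzo \cite{KP} for beta-type distributions, and Barysheva \cite{Ba} for dependent points. For three or more parts, De Loera and Hogan \cite{DH} proved bounds on the probability, but we know of no earlier exact formula in general dimension. White's argument rests on the fact that the affine dependencies of Gaussian points form a uniformly random subspace. With more parts, or with other distributions, the relevant subspace is in general not uniform, and the conic kinematic formula does not apply.

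We remove both restrictions. Our main result (Theorem \ref{main}) is a formula for all $r$, all $d$ and all part sizes, for independent points with a rotation invariant density in each part. It reads
$$\sum_{c_1+\cdots+c_r\leq d}\frac{d!}{(d-c_1-\cdots-c_r)!}\int\prod_{c_i>0}K_{i,c_i}(x,w_i)\prod_{c_i=0}f_i(|x|)\,dw,\qquad x=-\sum_{c_i>0}w_i,$$
where each $w_i$ ranges over $\R^{d+2}$. The functions $K_{i,c}$ and $f_i$ are nonnegative and depend only on the $i$-th part, so the parts interact only through the sum of the $w_i$. For Gaussian points we compute these functions in Theorem \ref{gauss}. When $r=2$ and the points are Gaussian, this is a different expression for the probability in \cite{Wh}, and we do not claim that it is simpler.

In Section 2 we describe the common point of the hulls that is nearest to the origin. In Section 3 we average over rotations and obtain the formula. In Section 4 we apply it to $N=(r-1)(d+1)+1$ Gaussian points, with $r$ fixed and $d\to\infty$. We find the asymptotic probability of each partition with parts of size $N/r+O(\sqrt N)$ (Theorem \ref{local}), and the expected number of Tverberg partitions (Theorem \ref{count}). The first extends the central limit theorem \cite[Theorem 2.3]{CKN} to $r$ parts. The second gives, for convex hulls, a lower bound of the kind obtained for positive hulls in \cite[Theorem 7.5]{CKN}. Section 5 contains two open problems.

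Several of our tools are classical. Sorting configurations by the face that contains a nearest point is how conic intrinsic volumes are defined \cite{AL}. Our change of variables is of Blaschke--Petkantschin type, and averaging determinants of subspaces is standard in integral geometry \cite{SW}. The step particular to our problem is Lemma \ref{average}: at the nearest common point, this average splits into a product over the parts.

\section{Nearest Tverberg points}

Let $d,r\geq1$, and fix a partition $[N]=A_1\cup\cdots\cup A_r$ with $|A_i|=n_i\geq1$. Let $X_1,\ldots,X_N\in\Rd$ be independent, where $X_j$ has a Borel density $p_i$ for $j\in A_i$. No symmetry is assumed in this section. Put $P_i=\conv\{X_j:j\in A_i\}$ and
$$\PP_d(n_1,\ldots,n_r)=\PP(P_1\cap\cdots\cap P_r\neq\emptyset).$$
Let $f_i(x)=\PP(x\in P_i)=\PP(x\in\inte P_i)$, and let $H_i(x,w)$ be the $p_i$-measure of the half-space $\{y:\langle w,y-x\rangle<0\}$.

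We write $(m)_j=m(m-1)\cdots(m-j+1)$, and $\sigma_m=2\pi^{m/2}/\Gamma(m/2)$ for the area of the unit sphere in $\R^m$. Orthogonal projection to a subspace $L$ is denoted $\Pi_L$. For a list $B$ of vectors, $\Pi_B$ is the projection to their span and $\Gr(B)=\det(B^TB)$ is their Gram determinant, which is $1$ for the empty list. By Gram--Schmidt, $j$ independent standard Gaussian vectors in $\R^m$ satisfy
\begin{equation}\label{gram}
\E\Gr(g_1,\ldots,g_j)=(m)_j.
\end{equation}

\subsection{Certificates}

\begin{df}
A \emph{type} is a vector $c=(c_1,\ldots,c_r)$ of nonnegative integers with $|c|:=\sum_ic_i\leq d$. Given $c$, we always write
$$I=\{i:c_i>0\},\qquad s=|I|,\qquad k_i=d+1-c_i.$$
A \emph{certificate} of type $c$ consists of sets $J_i\subseteq A_i$ with $|J_i|=k_i$ and nonzero vectors $w_i\in\Rd$, for $i\in I$, such that $x=-\sum_{i\in I}w_i$ satisfies:
\begin{enumerate}[(a)]
\item for $i\in I$, the point $x$ is a convex combination of $(X_j)_{j\in J_i}$ with positive coefficients, and $\langle w_i,X_j-x\rangle=0$ for $j\in J_i$;
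\item for $i\in I$ and $j\in A_i\setminus J_i$, we have $\langle w_i,X_j-x\rangle<0$;
\item for $i\notin I$, we have $x\in\inte P_i$.
\end{enumerate}
\end{df}

\begin{lem}\label{unique}
Almost surely, there is exactly one certificate if $\bigcap_iP_i\neq\emptyset$, and none otherwise. Its point $x$ is the point of $\bigcap_iP_i$ nearest to the origin.
\end{lem}

\begin{proof}
Almost surely, any $d+1$ or fewer of the points are affinely independent. Fix $I\subseteq[r]$ and sets $J_i\subseteq A_i$ with $1\leq|J_i|\leq d$ for $i\in I$. Let $E_i$ be the affine hull of $(X_j)_{j\in J_i}$, let $c_i$ be its codimension, and let $M_i$ be its normal space. The following hold almost surely.
\begin{enumerate}[(i)]
\item If $\sum c_i>d$, then $\bigcap E_i=\emptyset$. Indeed, condition on the differences of the points within each $J_i$. The translation vectors for which the flats meet form a subspace of $(\Rd)^I$ of dimension at most $d+\sum(d-c_i)<d|I|$.
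\item If $\sum c_i\leq d$, then the sum of the $M_i$ is direct, because they are independent and have absolutely continuous laws on their Grassmannians. So $\bigcap E_i$ is a flat with normal space $\bigoplus M_i$. Its point nearest to the origin is its only point of the form $x=-\sum w_i$ with $w_i\in M_i$, and the $w_i$ are unique.
\item In case (ii), every $w_i$ is nonzero. Otherwise $E_i$ would contain the nearest point of $\bigcap_{l\neq i}E_l$, which is independent of $E_i$. Since the points with indices in $A_i\setminus J_i$ are independent of $(x,w_i)$, none of them lies on $x+w_i^\perp$.
\end{enumerate}
Assume these statements for all of the finitely many choices of $I$ and $J_i$.

Given a certificate, $x$ lies in $\bigcap P_i$, and every $y\in\bigcap P_i$ satisfies $\langle x,y-x\rangle=-\sum\langle w_i,y-x\rangle\geq0$. So $x$ is the nearest point. It determines $I=\{i:x\notin\inte P_i\}$. It also determines $J_i$, which indexes the vertices of the face of $P_i$ having $x$ in its relative interior. By (ii) the $w_i$ are determined too.

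Conversely, suppose that $\bigcap P_i$ is nonempty with nearest point $x$, and define $I$ and $J_i$ as just described. The faces in question have dimension less than $d$, so they are simplices, and (i) gives $\sum c_i\leq d$. The normal cone of an intersection of polyhedra is the sum of their normal cones. Hence $-x=\sum_{i\in I}w_i$ with $w_i$ an outer normal vector of $P_i$ at $x$. Then $w_i\in M_i$, and (iii) shows that we have a certificate.
\end{proof}

Let $T(c)$ be the probability that there is a certificate of type $c$. By the lemma,
\begin{equation}\label{sumT}
\PP_d(n_1,\ldots,n_r)=\sum_{|c|\leq d}T(c),\qquad T(0)=\prod_if_i(0).
\end{equation}

\subsection{Coordinates adapted to a certificate}

Let $\Delta_k=\{a\in(0,\infty)^k:\sum a_j=1\}$, with the measure $da=da_1\cdots da_{k-1}$ of total mass $1/(k-1)!$. For $x\in\Rd$, $a\in\Delta_k$ and a list $B=(b_1,\ldots,b_{k-1})$ of vectors, put $b_k=0$ and
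$$y_j(x,a,B)=x+b_j-\sum_{l}a_lb_l,\qquad j=1,\ldots,k.$$
These are the unique points with $\sum a_jy_j=x$ and $y_j-y_k=b_j$. Given linearly independent lists $B_i$ for $i\in I$, let $M_i=B_i^\perp$. Let $D=D((M_i)_{i\in I})$ be the Gram determinant of the list obtained by joining orthonormal bases of all the $M_i$. Here and below, an expression containing $\binom nk$ with $k>n$ is zero.

\begin{prop}\label{coords}
For every type $c\neq0$,
\begin{equation}\label{raw}
T(c)=\int D\prod_{i\in I}\Bigg[\binom{n_i}{k_i}\frac{H_i(x,w_i)^{n_i-k_i}}{|w_i|^{k_i-1}}\Gr(B_i)\prod_{j=1}^{k_i}p_i\big(y_j(x,a_i,B_i)\big)\Bigg]\prod_{i\notin I}f_i(x)\,dB\,da\,dw,
\end{equation}
where $w_i\in\Rd$, $a_i\in\Delta_{k_i}$ and $B_i\in(w_i^\perp)^{k_i-1}$ for $i\in I$, and $x=-\sum w_i$.
\end{prop}

\begin{proof}
The binomial coefficients count the choices of the sets $J_i$. Fix one choice, and condition on the points that it indexes. They determine $x$ and the $w_i$ as in (ii), and they decide whether (a) holds. The conditional probability of (b) and (c) is $\prod_{i\in I}H_i(x,w_i)^{n_i-k_i}\prod_{i\notin I}f_i(x)$. It remains to express Lebesgue measure on the chosen points in the coordinates $(w,a,B)$. Condition (a) then says that $a_i\in\Delta_{k_i}$.

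First replace the points of $J_i$ by the last one, $t_i$, and the list $B_i$ of differences from it. This preserves Lebesgue measure. Next, for fixed $(B_i)$, write $t_i=-\sum_lw_l-B_ia_i'$, where $w_l\in M_l$ and $a_i'$ consists of the first $k_i-1$ coordinates of $a_i$. The component of $t_i$ in $M_i$ is $-\Pi_{M_i}\sum_lw_l$, which does not involve $a'$. So the linear map $(w,a')\mapsto t$ is block triangular, and its determinant has absolute value $D\prod_i\Gr(B_i)^{1/2}$.

Finally we exchange the order of $B_i$ and $w_i$. On pairs $(B,w)$ such that $B$ has $k-1$ independent columns, $w\neq0$ and $B^Tw=0$, we have
$$\int_{(\Rd)^{k-1}}\int_{B^\perp}F\,\frac{dw\,dB}{\Gr(B)^{1/2}}=\int_{\Rd}\int_{(w^\perp)^{k-1}}F\,\frac{dB\,dw}{|w|^{k-1}}.$$
Indeed, if $F$ is continuous with compact support in $\{\Gr(B)>0,\ w\neq0\}$, then by Fubini's theorem both sides are the limit, as $\eps\to0$, of $\eps^{1-k}$ times the integral of $F$ over $\{B^Tw\in[0,\eps]^{k-1}\}$. So the two measures agree. The exchange contributes the factor $\Gr(B_i)^{1/2}|w_i|^{1-k_i}$ for each $i$, which gives (\ref{raw}).
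\end{proof}

\section{Rotation invariant polytopes}

From now on each $p_i(x)$ depends only on $|x|$. For vectors $x$ and $w\neq0$ in any Euclidean space, we write
\begin{equation}\label{hz}
u=\frac w{|w|},\qquad h=\langle x,u\rangle,\qquad z=x-hu,\qquad\rho=|z|,
\end{equation}
adding the index $i$ when $w=w_i$. Now $f_i(x)$ depends only on $|x|$ and $H_i(x,w)$ only on $h$, and we write them as $f_i(|x|)$ and $H_i(h)$. For a list $B$ of $k-1$ vectors in $\Rd$, let
$$\omega(B,z)=\frac{d-1}{k-1}\cdot\frac{|\Pi_Bz|^2}{|z|^2}\quad\text{if $k\geq2$ and $z\neq0$},\qquad\omega(B,z)=1\quad\text{otherwise}.$$

The only factor of (\ref{raw}) that couples different lists $B_i$ is $D$. We may average it only over rotations that fix both $x$ and $w_i$. This turns out to be enough, because $x$ lies in the span of the vectors $w_i$.

\begin{lem}\label{average}
Let $c\neq0$ be a type, let $w=(w_i)_{i\in I}$ be linearly independent, and let $x=-\sum w_i$. Let $B_i\in(w_i^\perp)^{k_i-1}$ be linearly independent lists, and $M_i=B_i^\perp$. Let the $R_i$ be independent, with $R_i$ uniform in the group of orthogonal maps fixing $x$ and $w_i$. Then
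$$\E\,D\big((R_iM_i)_{i\in I}\big)=(d-s)_{|c|-s}\Gr(w)\prod_{i\in I}\frac{\omega(B_i,z_i)}{(d-1)_{c_i-1}|w_i|^2}.$$
\end{lem}

\begin{proof}
If $s=1$, then $z_i=0$ and both sides equal $1$. Suppose that $s\geq2$, so that $z_i\neq0$ and $c_i\leq d-1$ for all $i\in I$. Let $U$ be the orthogonal complement of the span of $w$, and let $L_i=\{x,w_i\}^\perp=\{u_i,z_i\}^\perp$. Then $\dim U=d-s$, $\dim L_i=d-2$, and $U\subseteq L_i$.

Complete $u_i$ to an orthonormal basis of $M_i$ by a list $V_i$ of $c_i-1$ vectors. Since $R_i$ fixes $u_i$ and commutes with $\Pi_{L_i}$,
\begin{equation}\label{split}
D\big((R_iM_i)_i\big)=\Gr\big((u_i)_i\big)\cdot\Gr\big((\Pi_UR_i\Pi_{L_i}V_i)_i\big).
\end{equation}
The unit vector $e=z_i/|z_i|$ lies in $u_i^\perp$, which is the orthogonal sum of the spans of $V_i$ and $B_i$. Therefore
$$\beta_i:=\Gr(\Pi_{L_i}V_i)=\det(\mathrm{Id}-V_i^Tee^TV_i)=1-|V_i^Te|^2=|\Pi_{B_i}e|^2.$$
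Thus the wedge product of the list $R_i\Pi_{L_i}V_i$ has squared length $\beta_i$, and if nonzero it represents a uniformly random $(c_i-1)$-dimensional subspace of $L_i$.

The wedge product of $c_i-1$ standard Gaussian vectors in $L_i$ also represents a uniformly random subspace. Its length is independent of that subspace and has mean square $(d-2)_{c_i-1}$. The last factor of (\ref{split}) is a quadratic form in each wedge product. So, in taking its expectation, we may replace each list by a Gaussian one and multiply by $\beta_i/(d-2)_{c_i-1}$. After projection we have $|c|-s$ independent standard Gaussian vectors in $U$. By (\ref{gram}), the expectation of the last factor is
$$(d-s)_{|c|-s}\prod_{i\in I}\frac{\beta_i}{(d-2)_{c_i-1}}.$$
The claim follows from $(d-1)_{c_i-1}=\frac{d-1}{k_i-1}(d-2)_{c_i-1}$.
\end{proof}

The remaining factor $\Gr(w)$ is absorbed by raising the dimension by two. This is a familiar property of the Wishart distribution.

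\begin{lem}\label{shift}
If $s\leq d$ and $F\geq0$ is a Borel function of the Gram matrix of $w_1,\ldots,w_s$, then
$$\int_{(\Rd)^s}\Gr(w)F\,dw=\frac{(d)_s}{(2\pi)^s}\int_{(\R^{d+2})^s}F\,dw.$$
\end{lem}

\begin{proof}
Gram--Schmidt maps Lebesgue measure on $(\R^m)^s$ to the measure with density $\prod_{i=1}^s\sigma_{m-i+1}t_{ii}^{m-i}$ on triangular matrices $(t_{ij})$ with positive diagonal. Now use $\Gr(w)=\prod t_{ii}^2$ and $2\pi\sigma_l=l\sigma_{l+2}$.
\end{proof}

\subsection{Probability of a given Tverberg partition}

\begin{df}\label{kernel}
For $1\leq k\leq d$ and $x,w\in\Rd$ with $w\neq0$, let
$$\theta_{i,k}(h,\rho)=\int_{\Delta_k}\int_{(w^\perp)^{k-1}}\omega(B,z)\Gr(B)\prod_{j=1}^kp_i\big(y_j(x,a,B)\big)\,dB\,da,$$
and let $\theta^0_{i,k}(h,\rho)$ be the same integral without the factor $\omega$. By rotation invariance these depend only on $h$ and $\rho$. For $k=1$, both are the value of $p_i$ at distance $\sqrt{h^2+\rho^2}$ from the origin. For $1\leq c\leq d$ and $k=d+1-c$, the \emph{kernel} of the $i$-th part is
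$$K_{i,c}(x,w)=\frac{|w|^{c-d-2}}{2\pi(d-1)_{c-1}}\binom{n_i}kH_i(h)^{n_i-k}\,\theta_{i,k}(h,\rho),\qquad x,w\in\R^{d+2},$$
with $h,\rho$ given by (\ref{hz}).
\end{df}

\begin{thm}\label{main}
Let $d,r,n_1,\ldots,n_r\geq1$. Suppose that the points are independent, and that those of the $i$-th part have the rotation invariant density $p_i$. Then
\begin{equation}\label{formula}
\PP_d(n_1,\ldots,n_r)=\sum_{|c|\leq d}(d)_{|c|}\int_{(\R^{d+2})^I}\prod_{i\in I}K_{i,c_i}(x,w_i)\prod_{i\notin I}f_i(|x|)\,dw,
\end{equation}
where $x=-\sum_{i\in I}w_i$ and the term $c=0$ is $\prod_if_i(0)$. The term indexed by $c$ equals $T(c)$. Moreover, for every $y\in\Rd$,
\begin{equation}\label{absorb}
f_i(|y|)=1-\sum_{k=1}^d\binom{n_i}k\int_{\Rd}|w|^{1-k}H_i(h)^{n_i-k}\,\theta^0_{i,k}(h,\rho)\,dw,
\end{equation}
where $h,\rho$ are given by (\ref{hz}) with $x=y-w$.
\end{thm}

\begin{proof}
Fix $c\neq0$. Since $s\leq d$, almost every $w$ in (\ref{raw}) is linearly independent. Fix such a $w$, and let $R_i$ be an orthogonal map fixing $x$ and $w_i$. The substitution $B_i\mapsto R_iB_i$ preserves $dB_i$ and $\Gr(B_i)$. It also preserves the factors $p_i$, because $y_j(x,a_i,R_iB_i)=R_iy_j(x,a_i,B_i)$. We may therefore replace $D$ by its average from Lemma \ref{average}. The integrals over the pairs $(a_i,B_i)$ now separate, and
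$$T(c)=(2\pi)^s(d-s)_{|c|-s}\int_{(\Rd)^I}\Gr(w)\prod_{i\in I}K_{i,c_i}(x,w_i)\prod_{i\notin I}f_i(|x|)\,dw,$$
where we regard $\Rd$ as a subspace of $\R^{d+2}$. The numbers $|w_i|,h_i,\rho_i,|x|$ are functions of the Gram matrix of $w$. Lemma \ref{shift}, the identity $(d)_s(d-s)_{|c|-s}=(d)_{|c|}$ and (\ref{sumT}) give (\ref{formula}).

For (\ref{absorb}), apply (\ref{sumT}) and Proposition \ref{coords} to the single polytope $P_i$, with the origin moved to $y$. This is allowed because Section 2 uses no symmetry. Then $D=1$, the probabilities $T(c)$ add up to $1$, and $T(0)=f_i(|y|)$.
\end{proof}

\begin{rmk}
Restricting the integrals in (\ref{formula}) to $|x|\leq t$ gives, by the same proof, the probability that the hulls have a common point within distance $t$ of the origin.

Once the kernels and the $f_i$ are known, the number of integrations in each term is bounded independently of $N$ and $d$. Indeed, for fixed $x$ the integral is the convolution of the functions $K_{i,c_i}(x,\cdot)$, evaluated at $-x$. These functions are invariant under the orthogonal maps fixing $x$. The convolution of two such functions has the same invariance and reduces to a triple integral. Together with the integral over $|x|$, this makes at most $3r-2$ nested one-dimensional integrals.
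\end{rmk}

\subsubsection{The Gaussian case}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $S_k=a_1^2+\cdots+a_k^2$ for $a$ uniform in $\Delta_k$, which is known as Greenwood's statistic. For $1\leq k\leq j\leq d$ define
$$\psi_{k,j}(\rho)=\E\left[\frac{e^{-\rho^2/(2S_k)}}{(2\pi S_k)^{(d+1)/2}}\Par{1+\frac{k-1/S_k}{j-1}\rho^2}\right].$$
When $k=1$, the coefficient of $\rho^2$ in the last factor is read as $0$, here and below.

\begin{thm}\label{gauss}
For standard Gaussian points, (\ref{formula}) and (\ref{absorb}) hold with $H_i=\Phi$ and
\begin{align*}
K_{i,c}(x,w)&=\frac{|w|^{c-d-2}}{(c-1)!}\binom{n_i}k\Phi(h)^{n_i-k}\varphi(h)^k\,\psi_{k,k}(\rho),\qquad k=d+1-c,\\
\theta^0_{i,k}(h,\rho)&=2\pi\binom{d-1}{k-1}\varphi(h)^k\,\psi_{k,d}(\rho).
\end{align*}
\end{thm}

\begin{proof}
The case $k=1$ is immediate, so let $k\geq2$. Fix $a\in\Delta_k$ and put $S=\sum a_j^2$. Let $Y_1,\ldots,Y_k$ be independent standard Gaussian vectors in $w^\perp$, let $Y=\sum a_jY_j$, and let $B=(Y_j-Y_k)_{j<k}$. The map $(Y_j)\mapsto(Y,B)$ preserves volume. Hence the inner integral defining $\theta_{i,k}$ equals
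\begin{equation}\label{inner}
\varphi(h)^k(2\pi S)^{-(d-1)/2}e^{-\rho^2/(2S)}\,\E\big[\omega(B,z)\Gr(B)\mid Y=z\big],
\end{equation}
and the same holds for $\theta^0_{i,k}$ without $\omega$.

Let $\one=(1,\ldots,1)\in\R^k$. Choose an orthonormal basis $v_1,\ldots,v_{k-1}$ of $\one^\perp$ with $a=\one/k+\sqrt{S-1/k}\,v_1$, and put $Z_l=\sum_jv_{lj}Y_j$. The lists $B$ and $(Z_l)$ have the same span. Also $\Gr(B)=k\Gr((Z_l)_l)$, because the basis $(e_j-e_k)_{j<k}$ of $\one^\perp$ has Gram determinant $k$. The vectors $Z_2,\ldots,Z_{k-1}$ are standard Gaussian and independent of $(Y,Z_1)$. Gaussian regression gives
$$Z_1=(kS)^{-1/2}(g+\gamma Y),\qquad\gamma=\sqrt{k-1/S},$$
with $g$ standard Gaussian in $w^\perp$ and independent of $Y$. So, given $Y=z$, we may replace $B$ by $C=(g+\gamma z,Z_2,\ldots,Z_{k-1})$ at the cost of a factor $1/S$. By Gram--Schmidt and (\ref{gram}),
$$\E\Gr(C)=(d-1+\gamma^2\rho^2)(d-2)_{k-2}=(d-1)_{k-1}\Par{1+\frac{\gamma^2\rho^2}{d-1}}.$$
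If $z\neq0$, then $\Gr(C)|\Pi_Cz|^2/|z|^2=\Gr(C)-\Gr(\Pi_{z^\perp}C)$. The list $\Pi_{z^\perp}C$ is standard Gaussian in dimension $d-2$, so its Gram determinant has mean $(d-k)(d-2)_{k-2}$. Subtracting, we obtain
$$\E\big[\omega(C,z)\Gr(C)\big]=(d-1)_{k-1}\Par{1+\frac{\gamma^2\rho^2}{k-1}}.$$
This also holds for $z=0$, where $\omega=1$. Substituting in (\ref{inner}) and integrating over $a$ gives the formula for $\theta^0_{i,k}$, as well as $\theta_{i,k}=2\pi\binom{d-1}{k-1}\varphi(h)^k\psi_{k,k}(\rho)$. Finally, $\binom{d-1}{k-1}=(d-1)_{c-1}/(c-1)!$.
\end{proof}

\subsubsection{The case $d=1$}

As an example, take Gaussian points on a line. Then $f_i(t)=1-\Phi(t)^{n_i}-\Phi(-t)^{n_i}$, and every nonzero type is a unit vector. Polar coordinates in $\R^3$ and the substitution $y=\Phi(-|x|)$ turn (\ref{formula}) into
$$\PP_1(n_1,\ldots,n_r)=\prod_i(1-2^{1-n_i})+2\sum_i\int_0^{1/2}n_iy^{n_i-1}\prod_{l\neq i}\big(1-y^{n_l}-(1-y)^{n_l}\big)\,dy.$$
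For $r=2$, integration by parts gives $1-2/\binom{n_1+n_2}{n_1}$, in agreement with \cite[Proposition 3.1]{Wh}.

\section{Gaussian points at the Tverberg number}

In this section the points are standard Gaussian, $r\geq2$ is fixed, and
$$N=(r-1)(d+1)+1.$$
A term of (\ref{formula}) vanishes unless $n_i\geq d+1-c_i$ for all $i$, since $f_i=0$ when $n_i\leq d$. Adding these inequalities gives $N\geq r(d+1)-|c|\geq N$. So $\PP_d(n_1,\ldots,n_r)=0$ if some $n_i>d+1$. Otherwise only one type contributes, namely
$$c_i=d+1-n_i,\qquad k_i=n_i,\qquad|c|=d.$$

\subsection{The formula as an expectation}

Assume that all $n_i\leq d+1$. Take the following independent random variables, where $i\in I$:
\begin{itemize}
\item $\ell_i$ is the sum of the absolute values of the coordinates of a uniform unit vector in $\R^{n_i}$, so that $1\leq\ell_i^2\leq n_i$;
\item $(q_i)$ has the Dirichlet distribution with parameters $(c_i/2)$;
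\item $g_i$ is a standard Gaussian vector in $\R^{d+2}$;
\item $\chi_2$ and $\chi_d$ have chi distributions with $2$ and $d$ degrees of freedom (they are independent also when $d=2$).
\end{itemize}
With $|\ell|^2=\sum_{i\in I}\ell_i^2$, put
$$\tau=\frac{\chi_d}{|\ell|},\qquad W_i=\sqrt{q_i}\,g_i-q_i\sum_{l\in I}\sqrt{q_l}\,g_l,\qquad h_i=\tau\,\frac{\langle W_i,e_1\rangle-q_i\chi_2}{|W_i-q_i\chi_2e_1|},$$
and
\begin{equation}\label{lambda}
\lambda_i=\Par{1+\frac{n_i-\ell_i^2}{n_i-1}(\tau^2-h_i^2)}e^{-(n_i-\ell_i^2)h_i^2/2}.
\end{equation}

\begin{lem}\label{expect}
With this notation,
$$\PP_d(n_1,\ldots,n_r)=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi}\prod_{i\in I}\frac{2^{1-n_i}\sqrt\pi}{\Gamma(\frac{c_i+1}2)}\cdot\E\Bigg[\prod_{i\in I}\Par{\frac{\ell_i}{|\ell|}}^{c_i}\lambda_i\prod_{i\notin I}f_i(\tau)\Bigg].$$
\end{lem}

\begin{proof}
Let $m=d+2$, and let $\phi_v$ be the centered Gaussian density on $\R^m$ with covariance $v\,\mathrm{Id}$. Fix $i\in I$, and write $k=n_i$ and $c=c_i$. Parametrize $\Delta_k$ by $a=\vartheta/\|\vartheta\|_1$, where $\vartheta$ is a unit vector with positive coordinates. Then $da=\|\vartheta\|_1^{-k}d\vartheta$ and $\sum a_j^2=\|\vartheta\|_1^{-2}$, so
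$$\psi_{k,k}(\rho)=\frac{(k-1)!\,\sigma_k}{2^k(2\pi)^{(d+1)/2}}\,\E\left[\ell_i^ce^{-\ell_i^2\rho^2/2}\Par{1+\frac{k-\ell_i^2}{k-1}\rho^2}\right].$$
We also have
$$|w|^{c-m}=\frac{2^{c/2}\pi^{m/2}}{\Gamma(\frac{k+1}2)}\int_0^\infty v^{c/2-1}\phi_v(w)\,dv.$$
Insert both in Theorem \ref{gauss}, and use $\rho^2=|x|^2-h^2$ and the duplication formula $\Gamma(\frac j2)\Gamma(\frac{j+1}2)=2^{1-j}\sqrt\pi\,(j-1)!$ for $j=k$ and $j=c$. The result is
\begin{equation}\label{mixture}
K_{i,c}(x,w)=\frac{2^{1-k-c}\sqrt\pi}{\Gamma(\frac{c+1}2)}\int_0^\infty\frac{v^{c/2-1}}{\Gamma(c/2)}\phi_v(w)\,dv\cdot\E\left[\ell_i^ce^{-\ell_i^2|x|^2/2}\lambda_i\right],
\end{equation}
where for the moment $\lambda_i$ is (\ref{lambda}) with $|x|$ and $h$ in place of $\tau$ and $h_i$.

Now multiply over $i\in I$ and condition on $\ell$. Write $v_i=Vq_i$ with $\sum q_i=1$. The measure $\prod v_i^{c_i/2-1}dv_i/\Gamma(c_i/2)$ becomes $V^{d/2-1}dV/\Gamma(d/2)$ times the Dirichlet law. Under the density $\prod\phi_{v_i}(w_i)$, the vector $x=-\sum w_i$ has density $\phi_V$. Moreover $(w_i+q_ix)_i$ is independent of $x$ and is distributed as $(\sqrt V\,W_i)_i$. By rotation invariance we may take $x=\tau e_1$. With $\chi_2=\tau/\sqrt V$, the vector $w_i$ is then a positive multiple of $W_i-q_i\chi_2e_1$, which gives the stated $h_i$. Put $\chi_d=\tau|\ell|$. The remaining measure on $(V,\tau)$ is
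$$\frac{V^{d/2-1}}{\Gamma(d/2)}\frac{e^{-\tau^2/(2V)}}{(2\pi V)^{m/2}}\,e^{-|\ell|^2\tau^2/2}\sigma_m\tau^{d+1}\,dV\,d\tau=\frac{|\ell|^{-d}}{\Gamma(\frac d2+1)}\cdot\chi_2e^{-\chi_2^2/2}\,d\chi_2\cdot\frac{\chi_d^{d-1}e^{-\chi_d^2/2}}{2^{d/2-1}\Gamma(d/2)}\,d\chi_d.$$
The last two factors are the required chi distributions. It remains to collect $(d)_d=d!$ from (\ref{formula}) and $\prod2^{-c_i}=2^{-d}$ from (\ref{mixture}), and to note that $2^{-d}d!/\Gamma(\frac d2+1)=\Gamma(\frac{d+1}2)/\sqrt\pi$.
\end{proof}

By Stirling's formula, $\Gamma(t+\frac12)/(\sqrt{2\pi}\,t^te^{-t})$ is bounded away from $0$ and $\infty$ for $t\geq\frac12$, and tends to $1$ as $t\to\infty$. So the lemma can be written as
\begin{equation}\label{stirling}
\PP_d(n_1,\ldots,n_r)=\kappa\,2^{(s+1)/2}\,\E\Bigg[G\prod_{i\in I}2^{-n_i}\lambda_i\prod_{i\notin I}f_i(\tau)\Bigg],\qquad G=\prod_{i\in I}\Par{\frac{d\,\ell_i^2}{c_i|\ell|^2}}^{c_i/2},
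\end{equation}
where $\kappa$ is bounded in terms of $r$, and $\kappa\to1$ when $c_i\to\infty$ for all $i\in I$. The inequality of arithmetic and geometric means with weights $c_i/d$ gives $G\leq1$. Also $0\leq\lambda_i\leq1+\tau^2$.

\begin{lem}\label{bounds}
If all $n_i\leq d$, then each moment of $\tau$ is bounded uniformly in $d$ and the $n_i$, and $\PP_d(n_1,\ldots,n_r)\leq C_r2^{-N}$. For arbitrary part sizes, $\PP_d(n_1,\ldots,n_r)\leq C_rd^r2^{-N}$. Here $C_r$ depends only on $r$.
\end{lem}

\begin{proof}
Suppose that all $n_i\leq d$, so that $I=[r]$. Some part has $n_i\geq N/r\geq d/2$. Write $\ell_i=\|\xi\|_1/\|\xi\|_2$ with $\xi$ standard Gaussian in $\R^{n_i}$. Since $2/\pi>1/2$, Chernoff bounds show that $\PP(\ell_i^2<n_i/2)$ is exponentially small in $n_i$. Always $\ell_i\geq1$, so each moment of $d/|\ell|^2$ is bounded. The same then holds for $\tau^2=(\chi_d^2/d)(d/|\ell|^2)$, and (\ref{stirling}) gives the first bound.

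For the second we may assume that all $n_i\leq d+1$. Wagner and Welzl \cite{WW} proved that $d+1$ independent points from any absolutely continuous distribution on $\Rd$ contain a given point in their convex hull with probability at most $2^{-d}$. Thus $f_i\leq2^{1-n_i}$ for $i\notin I$. Now use $\tau\leq\chi_d$ in (\ref{stirling}).
\end{proof}

\subsection{Nearly balanced partitions}

\begin{thm}\label{local}
Fix $r\geq2$, let $N=(r-1)(d+1)+1$, and write the part sizes as $n_i=N/r+\delta_i\sqrt{N/r}$. For standard Gaussian points, as $d\to\infty$,
$$\PP_d(n_1,\ldots,n_r)=(1+o(1))\,2^{1-N}\Par{\frac{2r+\pi-4}{r+\pi-4}}^{(r-1)/2}\exp\Par{-\frac{r^2\sum_i\delta_i^2}{4(r+\pi-4)}},$$
uniformly for $\delta$ in bounded sets.
\end{thm}

\begin{proof}
Passing to subsequences, we may assume that $\delta$ converges, and in limits we write $\delta$ for its limit. Note that $\sum\delta_i=0$. Put $\nu=N/r$. Then $c_i=d/r-\delta_i\sqrt\nu$ and $r\nu/d\to r-1$. In particular $I=[r]$ for large $d$, and $\kappa\to1$ in (\ref{stirling}). By Lemma \ref{bounds} the variables $G\prod\lambda_i$ are uniformly integrable, so it suffices to find their limit in distribution. We write $o_P(1)$ for a term tending to $0$ in probability.

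We begin with $G$. We have $\ell_i^2/n_i=(\frac1{n_i}\sum_j|\xi_j|)^2/(\frac1{n_i}\sum_j\xi_j^2)$ with independent standard normal $\xi_j$. By the central limit theorem and the delta method, $\sqrt{n_i}\log(\pi\ell_i^2/(2n_i))$ converges to a centered normal variable of variance
$$\operatorname{Var}\big(\sqrt{2\pi}\,|\xi_1|-\xi_1^2\big)=(2\pi-4)+2-4=2\pi-6.$$
Let $\eps_i=\log(\pi\ell_i^2/(2\nu))-\log(rc_i/d)$. Then $\sqrt\nu\,\eps$ converges in distribution to $r\delta+\sqrt{2\pi-6}\,Z$, with $Z$ standard Gaussian in $\R^r$. Write $\Pi$ for the projection to $\one^\perp\subset\R^r$. Taylor expansion gives
$$\log G=\frac d2\Par{\sum_i\frac{c_i}d\eps_i-\log\sum_i\frac{c_i}de^{\eps_i}}=-\frac d{4r}|\Pi\eps|^2+o_P(1).$$
So $G$ converges in distribution to $\exp\big(-|r\delta+\sqrt{2\pi-6}\,\Pi Z|^2/(4(r-1))\big)$. The mean of this limit is a Gaussian integral in dimension $r-1$, equal to
\begin{equation}\label{meanG}
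\Par{\frac{r-1}{r+\pi-4}}^{(r-1)/2}\exp\Par{-\frac{r^2\sum_i\delta_i^2}{4(r+\pi-4)}}.
\end{equation}

We turn to the $\lambda_i$. In probability,
$$q_i\to\frac1r,\qquad\frac{\ell_i^2}{n_i}\to\frac2\pi,\qquad\tau^2\to\frac\pi{2(r-1)},\qquad\frac{|W_i-q_i\chi_2e_1|^2}{n_i}\to\frac1r,$$
where the last limit holds because, given $q$, the vector $W_i$ is Gaussian with covariance $q_i(1-q_i)\mathrm{Id}$. Let $\zeta_i=\langle g_i,e_1\rangle$, and let $\bar\zeta$ be the average of the $\zeta_i$. Then $h_i=o_P(1)$, and
$$(n_i-\ell_i^2)h_i^2=\eta\Par{\zeta_i-\bar\zeta-\frac{\chi_2}{\sqrt r}}^2+o_P(1),\qquad\eta=\Par{1-\frac2\pi}\frac\pi{2(r-1)}.$$
The squares on the right add up to $Q=\sum_i(\zeta_i-\bar\zeta)^2+\chi_2^2$. This variable is chi-squared with $r+1$ degrees of freedom, and is independent of $G$. Hence $\prod\lambda_i=(1+\eta)^re^{-\eta Q/2}+o_P(1)$, and the main term has mean
\begin{equation}\label{meanL}
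(1+\eta)^{r-(r+1)/2}=\Par{\frac{2r+\pi-4}{2(r-1)}}^{(r-1)/2}.
\end{equation}
The product of (\ref{meanG}), (\ref{meanL}) and $2^{(r+1)/2-N}$ is the claimed expression.
\end{proof}

For $r=2$, multiplying by $\frac12\binom N{n_1}$ gives a local limit theorem for the size of a random part of the Radon partition. The variance is $(\frac14-\frac1{2\pi})N$, as in \cite[Theorem 2.3]{CKN}.

\subsection{How many Tverberg partitions are there?}

\begin{thm}\label{count}
Fix $r\geq2$. As $d\to\infty$, the expected number of unordered Tverberg partitions into $r$ parts of $N=(r-1)(d+1)+1$ independent standard Gaussian points in $\Rd$ is
$$(1+o(1))\,\frac2{r!}\Par{\frac{4r+2\pi-8}{r^2+2r+2\pi-8}}^{(r-1)/2}\Par{\frac r2}^N.$$
\end{thm}

\begin{proof}
Assign each index to one of the $r$ parts uniformly and independently, and let $n=(n_1,\ldots,n_r)$ be the vector of part sizes. Set $\PP_d(n)=0$ if a part is empty. The expected number of unordered Tverberg partitions is
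$$\frac{r^N}{r!}\,\E\,\PP_d(n)=\frac1{r!}\Par{\frac r2}^N\E\big[2^N\PP_d(n)\big].$$
Since $\E n_i=(1-\frac1r)d+1$, the event that some $n_i>d$ has probability exponentially small in $d$. By the second bound of Lemma \ref{bounds}, it contributes $o(1)$ to the last expectation. Outside this event $2^N\PP_d(n)\leq C_r$. The vector $\delta$ converges in distribution to a standard Gaussian vector $Z$ of the $(r-1)$-dimensional space $\one^\perp$. By Theorem \ref{local}, therefore,
$$\E\big[2^N\PP_d(n)\big]\to2\Par{\frac{2r+\pi-4}{r+\pi-4}}^{(r-1)/2}\E\exp\Par{-\frac{r^2|Z|^2}{4(r+\pi-4)}}.$$
The last expectation equals $\big(1+\frac{r^2}{2(r+\pi-4)}\big)^{-(r-1)/2}$, and the claim follows.
\end{proof}

For $r=2$ the main term is $1$, as it must be, since $d+2$ points in general position have a unique Radon partition. For $r=3$ it is $\frac{4+2\pi}{21+6\pi}(\frac32)^{2d+3}$.

Chan, Kalai, Narayanan, Ter-Saakov and White \cite[Problem 7.4]{CKN} ask for the maximum number of Tverberg partitions of a generic set of $(r-1)(d+1)+1$ points in $\Rd$. Gaussian points are almost surely generic, so Theorem \ref{count} gives a lower bound on this maximum for fixed $r$ and large $d$. Since $(r/2)^{r-1}>(r-1)!$ for $r\geq3$, the bound exceeds the number $((r-1)!)^d$ from Sierksma's conjecture by a factor exponential in $d$.

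\section{Open problems}

In the range of Theorem \ref{local}, the main term decreases as the partition moves away from the balanced one. This suggests an analogue of \cite[Conjecture 3.9]{Wh} for more parts.

\begin{ques}
For Gaussian points, $r\geq3$ and $n_1+2\leq n_2$, is it always true that
$$\PP_d(n_1,n_2,n_3,\ldots,n_r)\leq\PP_d(n_1+1,n_2-1,n_3,\ldots,n_r)\,?$$
\end{ques}

Theorem \ref{count} concerns only the mean. A second moment would involve two partitions of the same points. Their polytopes are dependent, so Theorem \ref{main} does not apply.

\begin{ques}
For fixed $r\geq3$ and $d\to\infty$, does the number of Tverberg partitions of $(r-1)(d+1)+1$ Gaussian points, divided by its mean, converge in distribution?
\end{ques}

\begin{thebibliography}{99}

\bibitem{AL} D. Amelunxen and M. Lotz. Intrinsic volumes of polyhedral cones: a combinatorial perspective. \emph{Discrete Comput. Geom.} 58 (2017), 371--409.

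\bibitem{Ba} K. Barysheva. The Sylvester--Radon problem for random walks and linear images of Gaussian samples. arXiv:2612.35067, 2026.

\bibitem{CKN} S. H. Chan, G. Kalai, B. Narayanan, N. Ter-Saakov and M. White. Unimodality for Radon partitions of random vectors. arXiv:2507.01353, 2025.

\bibitem{DH} J. A. De Loera and T. A. Hogan. Stochastic Tverberg theorems and their applications in multi-class logistic regression, data separability, and centerpoints of data. arXiv:1907.09698, 2019.

\bibitem{FNP} F. Frick, A. Newman and W. Pegden. Youden's demon is Sylvester's problem. arXiv:2407.02589, 2024.

\bibitem{KP} Z. Kabluchko and H. Panzo. A refinement of the Sylvester problem: probabilities of combinatorial types. arXiv:2501.16166, 2025.

\bibitem{Ku} F. Kuchelmeister. On the probability of linear separability through intrinsic volumes. arXiv:2404.12889, 2024.

\bibitem{SW} R. Schneider and W. Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.

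\bibitem{Tv} H. Tverberg. A generalization of Radon's theorem. \emph{J. London Math. Soc.} 41 (1966), 123--128.

\bibitem{WW} U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. \emph{Discrete Comput. Geom.} 26 (2001), 205--219.

\bibitem{Wh} M. J. White. Radon partitions of random Gaussian polytopes. arXiv:2507.05449, 2025.

\end{thebibliography}

\end{document}
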